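# The Price of a Short Sensing Radius in Safe Control of Noisy Double-Integrator Swarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed safety filters such as CaRT spend control effort to keep disturbed agents apart. We determine how much of it is unavoidable for double integrators with white force noise of intensity $\gamma$, safe distance $r$, and sensing radius $R\ge 2r$. The agents are confined to a large square or cube at small density $\phi$. Every safe policy needs long-run mean-square input per agent of order at least

$$\gamma^{8/3}r^{-2/3}\max\{\phi^{1/3}r/R,\ \phi^{2/3}\}.$$

This holds even with unlimited memory, unlimited speed, and instantaneous multi-hop communication over links of length $R$. In the same communication model, with a designed initial distribution and no task beyond safety and confinement, we construct almost surely safe policies that attain the bound. They lose a factor depending only on $\varepsilon$ when $R\le r\phi^{-1/3+\varepsilon}$, and a polylogarithmic factor in $1/\phi$ for all $R$. The optimal effort is thus inversely proportional to the sensing radius until, up to logarithms, the radius reaches $r\phi^{-1/3}$.

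## I. Introduction

CaRT [1] makes a learned multi-agent policy safe in two stages. A log-barrier filter produces a safe noise-free trajectory, and a robust filter tracks it. In the spacecraft experiments of [1], the resulting effort is 4.64 and 8.10 times the centralized noise-free optimum. The authors attribute the loss to disturbance and to local information. This leaves open how much of such a loss a better design could remove.

We answer this question, in order of magnitude, for dilute swarms of unit masses. These are the simplest Lagrangian systems covered by [1], so the lower bound also limits any guarantee for that whole class.

#### Contributions

First, we prove a lower bound for all policies whose information travels only between agents at most $R$ apart (Theorem 1). It holds from every initial state, on a finite horizon, and for every task performed inside the workspace. It also tolerates a small collision probability. The main difficulty is that a few very fast agents could carry warnings to all the others. We show that such messengers are themselves expensive.

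Second, we construct matching policies for the task of remaining safely in the workspace (Proposition 1 and Theorem 2). A damped log-barrier law has optimal order when $R$ is comparable to $r$. For larger $R$ we reverse the hierarchy of CaRT: the reference absorbs the disturbance, and a safety layer using local messages acts on top of it. By comparison, tracking a fixed, well-separated plan costs at least a constant times $R/r$ more when $R\le r\phi^{-1/3+\varepsilon}$ (Proposition 2).

#### Related Work

Barrier filters [1]–[4] give sufficient conditions for safety and minimize an instantaneous correction or blend in a safe input. They do not bound the effort of other policies from below.

The closest optimal control problem is that of Borra, Cencini, and Celani [5], who trade quadratic effort against collisions for noisy active particles. Their mean-field approximation excludes pairwise dodging and has no sensing radius. Limits of local linear feedback under effort constraints appear in [6], for a fixed graph without collisions. Other lower bounds concern conflict-free transfer time [7], speed among random obstacles [8], and the reward attainable by one robot with a given sensor [9]. The spread of information through robot encounters is modeled in [10]. We know of no earlier lower bound on the effort of noisy collision avoidance in terms of density and sensing radius.

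We borrow several tools:

- the relation between effort and relative entropy, due to Föllmer (see [11]);
- the cut-and-paste property from communication complexity [12];
- a second-moment argument in the style of projection theorems [13];
- reversal upon rejection, from lifted Markov chains [14].

#### Notation

The symbols $c,C>0$ denote absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Subscripts such as $C_\delta$ indicate further dependence. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. Pinsker's inequality reads $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## II. Problem Formulation

Let $d\in\{2,3\}$ and consider

$$dp^i=v^i\,dt,\qquad dv^i=u^i\,dt+\gamma\,dW^i,\qquad i=1,\dots,N,$$

where the $W^i$ are independent Wiener processes in $\mathbb R^d$. The filtration $\mathcal F_t$ is generated by the noises and by an independent $\mathcal F_0$, which contains the initial states and all random seeds. Inputs are progressively measurable and locally square integrable. An agent with zero input is called *free*.

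Two agents *collide* if their distance is less than $r$. They are in *contact* if it is at most $R$. A policy is *safe* if, almost surely, no collision ever occurs and all positions stay in $\Omega=[0,L]^d$. The density is $\phi=Nr^d/L^d$.

**Assumption 1.** We have $\phi\le\phi_0$ for a sufficiently small absolute constant $\phi_0$, and $L\ge r\phi^{-2}$.

### A. Distributed Policies

**Definition 1.** A policy is *$R$-local* if the following holds for every time $t$ and every set $A$ of agents. There are continuous paths, measurable with respect to $\mathcal F_t$ and the noises of $A$, that agree with the paths of $A$ from time $t$ up to and including the first subsequent contact between $A$ and its complement.

These paths describe what $A$ would do if everyone else were removed at time $t$. The definition covers well-posed feedback from the local observations of [1], [2]. It also allows memory, replanning, a common initial plan, and instantaneous relaying along contacts. An $R$-local policy is $R'$-local for $R'\ge R$, and $R=\infty$ is centralized control.

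The cost is

$$J=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\sum_i\|u^i\|^2dt .$$

Let $J^*(R)$ be its infimum over initial distributions and safe $R$-local policies. Define

$$R_*=r\phi^{-1/3},\qquad \bar R=\min\{R,R_*\},\qquad \mathcal J(R)=\gamma^{8/3}r^{-2/3}\phi^{1/3}\frac r{\bar R},$$

$$\tau=\gamma^2/\mathcal J(R),\qquad \chi=(\bar R/R_*)^{3/2}\le1 .$$

### B. Trade-off between Damping and Dodging

The following heuristic is not used in the proofs. Holding speeds near $V$ against the noise costs $\gamma^4/V^2$. An agent then meets a collision course at rate $\phi V/r$. It has time $R/V$ to move sideways by $r$, which costs $r^2V^3/R^3$. Minimizing

$$\gamma^4/V^2+\phi rV^4/R^3$$

over $V$ gives $\mathcal J(R)$ for $R\le R_*$. Beyond $R_*$, the noise displaces an agent by more than $r$ during the approach, so an earlier warning is of little use.

### C. Effort and Entropy

Fix a set $A$ of agents and an interval $[t,t']$. Condition on $\mathcal F_t$ and on the entire noises of the agents outside $A$. Let $Q$ be the conditional law of the paths of $A$, and let $P$ be their free law from the same states. The entropy bound for Brownian motion with drift [11] gives

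$$\mathrm{KL}(Q\|P)\le\frac1{2\gamma^2}\,\mathbb E\int_t^{t'}\sum_{i\in A}\|u^i\|^2, \tag{1}$$

with the same conditioning on the right.

## III. Lower Bound for Distributed Policies

In this section $R\ge C_0r$ for a large absolute constant $C_0$. By Assumption 1, $\eta=r/\bar R$ is then as small as we wish.

Choose units in which $\gamma=\tau=1$. Then $r=\phi/\chi$ and $L\ge1$. Put $\rho=N/L^d$, and define a length $\sigma$ and a time $s$ by

$$\rho\sigma^{d-1}=1,\qquad s^{3/2}=\sigma .$$

Substitution gives the two identities below, and the inequalities follow from them:

$$(r/\sigma)^{d-1}=\bar R^3/r^2=\chi,\qquad r\le\sigma\le r/\chi=\eta^3,\qquad \bar R\le\chi^{1/3}s,\qquad s\le\eta^2 . \tag{2}$$

### A. Frequent Contact Forces Collisions

The intervals $[1+ls,1+(l+1)s]\subset[1,3]$, with $l$ an integer, are called *windows*. The curves in the next lemma may move at any speed, which is what rules out messengers.

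**Lemma 1.** Let $R\le R_*$. Fix finitely many continuous curves, and a free agent with any deterministic state at time $0$. Let $\alpha$ be the probability that the agent collides with a curve during $[1,3]$. Let $\beta$ be the probability that it contacts a curve during a window, averaged over windows. Then, for every $\delta>0$,

$$\beta\le\delta+C_\delta\alpha .$$

*Proof.* Condition on the noise increments after time $1$. Subtract their contribution, and the mean path, from the agent and from all curves. The agent becomes a line $X(t)=z+(t-1)w$, where $(z,w)$ has a fixed nondegenerate centered Gaussian law. It suffices to show in this setting that $\beta>\delta$ implies $\alpha\ge c_\delta$.

Write $|\cdot|$ for the measure $dz\,dw$ on lines. It equals $dX(t)\,dw$, and also $|t-t'|^{-d}dX(t)\,dX(t')$. Choose a ball in $(z,w)$-space of Gaussian mass $1-\delta/2$. Let $A_I$ consist of its lines that have a contact in window $I$. The average of $|A_I|$ is at least $c\delta$.

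*Selecting targets.* Let $B_I(Y,x)$ be the set of lines that stay within $x$ of the line $Y$ throughout $I$. Its measure is a constant times $x^{2d}s^{-d}$. Take a maximal subset $\mathcal N_I\subset A_I$ that is $R$-separated in the supremum norm on $I$. The sets $B_I(Y,R)$, $Y\in\mathcal N_I$, cover $A_I$. The sets $B_I(Y,4R)$ have bounded overlap. Since $R\le s$, they lie in a ball $\mathcal B$ that depends only on $\delta$.

For $Y\in\mathcal N_I$, pick a curve $Z$ and a time $t_0\in I$ with $\|Z(t_0)-Y(t_0)\|\le R$. The continuous curve

$$\Gamma(t)=(Rt/s,\ Z(t)-Y(t)),\qquad t\in I,$$

reaches distance $R/2$ from $\Gamma(t_0)$. For integers $1\le a\le1/(8\eta)$, we can therefore choose $t_a\in I$ with $\|\Gamma(t_a)-\Gamma(t_0)\|=4ar$. Set

$$T_{Y,a}=\{X\in B_I(Y,3R):\|X(t_a)-Z(t_a)\|<r\},\qquad F_I=\sum_{Y,a}\mathbf 1_{T_{Y,a}} .$$

Given the condition at $t_a$, a slope within $R/s$ of that of $Y$ is sufficient for membership, and a slope within $6R/s$ is necessary. Hence $|T_{Y,a}|\asymp(rR/s)^d$, and

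$$c\eta^{d-1}|A_I|\le\int F_I\le C_\delta\eta^{d-1}.$$

*One window.* If $T_{Y,a}$ meets $T_{Y,b}$ and $a\ne b$, then

$$4r|a-b|\le\|\Gamma(t_a)-\Gamma(t_b)\|\le2r+7R|t_a-t_b|/s .$$

It follows that

$$|T_{Y,a}\cap T_{Y,b}|\le Cr^{2d}|t_a-t_b|^{-d}\le C|a-b|^{-d}|T_{Y,a}| .$$

This is summable in $b$ because $d\ge2$. Bounded overlap gives $\int F_I^2\le C\int F_I$.

*Two windows.* Let $I$ and $I'$ be at distance $\Delta\ge s$. Target sets $T_{Y,a}$ and $T_{Y',b}$ for these windows intersect in measure at most $Cr^{2d}\Delta^{-d}$.

If they share a line $X$, then $B_I(Y,4R)\cap B_{I'}(Y',4R)$ contains every line within $R$ of $X$ at the two extreme times of $I\cup I'$. Its measure is thus at least $cR^{2d}\Delta^{-d}$. Consequently,

$$\sum_{a,b}|T_{Y,a}\cap T_{Y',b}|\le C\eta^{2d-2}\,|B_I(Y,4R)\cap B_{I'}(Y',4R)| .$$

Summing over $Y,Y'$ gives $\int F_IF_{I'}\le C_\delta\eta^{2d-2}$.

*Second moment.* Let $F=\sum_IF_I$ and $\mu=\lfloor2/s\rfloor\eta^{d-1}$. By (2) and $d\le3$, we have $\mu\ge1$. Treating adjacent windows by Cauchy–Schwarz, we obtain $\int F\ge c\delta\mu$ and $\int F^2\le C_\delta\mu^2$. Hence $|\{F>0\}|\ge c_\delta$. Every line in this set collides, and the Gaussian density is bounded below on $\mathcal B$. ∎

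### B. Cost of an Isolated Near Miss

Write $\hat p^i=p^i+sv^i$. Agents $i,j$ have a *near miss* at time $t$ if

$$\|\hat p^i(t)-\hat p^j(t)\|\le\sigma/2000,\qquad\|v^i(t)-v^j(t)\|\ge1 .$$

**Lemma 2.** Suppose that $i,j$ have a near miss at time $t$ under an $R$-local policy. Conditionally on $\mathcal F_t$, and over the interval $[t,t+2s]$, let

- $K$ be their expected total effort;
- $\pi_{ij}$ be the probability that they collide with each other;
- $\omega$ be the probability that a third agent contacts either of them.

There is an absolute $\chi_0\in(0,1)$ such that

$$K+\pi_{ij}/\chi+\omega\,\mathbf 1_{\{\chi<\chi_0\}}\ge c .$$

*Proof.* Shift $t$ to $0$, and put $y=p^i-p^j$ and $w=\dot y(0)$. If $\chi\ge\chi_0$, free motion gives $\|y(s)\|<r$ with probability at least $c(r/\sigma)^d\ge c\chi_0^2$. The claim then follows from (1) and Pinsker's inequality.

Now let $\chi<\chi_0$ with $\chi_0$ small, so that $R=\bar R$. Put $e=w/\|w\|$ and $h=2R/\|w\|$. Define $t_*$ by $(y(0)+t_*w)\cdot e=-2R$. By (2), both $|t_*-s|$ and $h$ are at most $s/10$. On $[0,t_*]$ write

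$$y(t)=y(0)+tw+a(t)+b(t),$$

where $a$ and $-b$ are the deviations of $i$ and $j$ from uniform motion. For free agents, $a$ and $b$ are independent integrated Wiener processes. Denote their common law by $P$.

*Step 1: free collision courses.* Let

$$A=\{\sup\|\dot a\|\le\sqrt s/100\},\qquad A'=\{\sup\|\dot a\|\le\sqrt s,\ \ a(t_*)\cdot e<-\sigma/10\}.$$

By Brownian scaling, $P(A),P(A')\ge c$. If $a,b\in A\cup A'$, then $\dot y\cdot e\ge\|w\|/2$ and $\|\dot y\|\le2\|w\|$. If in addition one of them is in $A'$, then $y\cdot e<-2R$ on $[0,t_*]$, so the pair has no contact there.

Let $H\subset A\times A$ be the event that $\|y(t)+2Re\|\le r/4$ for some $t\le t_*$. We claim that

$$(P\otimes P)(H)\ge c\chi,\qquad\text{every section of $H$ has $P$-measure at most }C\chi . \tag{3}$$

For the upper bound, fix $a$. On $H$, the path $y$ spends time at least $r/(4\|w\|)$ within distance $r$ of $-2Re$ during $[t_*-\sigma/\|w\|,t_*]$. The density of $b(t)$ is at most $C\sigma^{-d}$ there. The expected occupation time is therefore at most $C(\sigma/\|w\|)(r/\sigma)^d$. Markov's inequality and (2) give the bound, and the other sections are symmetric.

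For the lower bound, take $t\in[t_*-\sigma/(2000\|w\|),t_*]$. Then $\|y(0)+tw+2Re\|\le\sigma/1000$. Gaussian regression writes $a=a_0+\psi\,a(t)$, with $a_0$ independent of $a(t)$ and $|\dot\psi|\le3/(2t)\le3/s$. By Anderson's inequality and scaling, $\sup\|\dot a_0\|\le\sqrt s/200$ with probability at least $c$.

So the density of $a(t)$ restricted to $A$ is at least $c\sigma^{-d}$ on the ball of radius $\sigma/600$. By convolution, the same holds for $a(t)+b(t)$ restricted to $A\times A$. Since $r/\sigma\le\sqrt{\chi_0}$, the expected time spent within $r/4$ of $-2Re$, restricted to $A\times A$, is at least $c(\sigma/\|w\|)(r/\sigma)^d$. No such path spends more than $r/\|w\|$ there. This proves (3).

*Step 2: cut and paste.* Apply Definition 1 to $\{i\}$, to $\{j\}$, and to the remaining agents, obtaining paths $Y^i$, $Y^j$, and $Z$. They agree with the true paths up to the first contact between two of these three groups. By continuity, that time is the same in both systems.

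Condition also on the noises of the remaining agents. Then $Z$ is fixed and $Y^i,Y^j$ are independent. Restrict the law of the deviation $a$ of $Y^i$ to the event that $Y^i$ has no contact with $Z$ on $[0,t_*]$. Let $f$ be the density of its absolutely continuous part with respect to $P$. Define $g$ likewise for $j$.

Let $\mathcal D$ be the set of $(a,b)$ with no mutual contact on $[0,t_*]$. On $\mathcal D$, the product of the two restricted laws equals the true law restricted to no third-party contact on $[0,t_*]$. Hence (1) and Pinsker's inequality give

$$\Theta:=\int_{\mathcal D}|f(a)g(b)-1|\,dP\,dP,\qquad\mathbb E\Theta\le\sqrt K+\omega .$$

The set $\mathcal D$ contains $A\times A'$, $A'\times A$, and $A'\times A'$. By averaging, there are $a',b'\in A'$ with

$$\int_A|f(a)g(b')-1|\,dP+\int_A|f(a')g(b)-1|\,dP+|f(a')g(b')-1|\le C\Theta .$$

Suppose $C\Theta\le1$. For $a,b\in A$ outside two sets of measure $2C\Theta$,

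$$f(a)g(b)=\frac{f(a)g(b')\cdot f(a')g(b)}{f(a')g(b')}\ge\frac18 .$$

Both parts of (3) now give $\int_Hfg\ge(c-C\Theta)\chi$. After enlarging $C$, this holds for every value of $\Theta$.

Let $T$ be the first time at which the true system satisfies $\|y+h\dot y\|\le r/2$. On $H$, the pair has no mutual contact up to its visit to the ball. At that visit,

$$\|y+h\dot y\|\le r/4+R\sqrt s/25\le r/2 .$$

If neither $Y^i$ nor $Y^j$ contacts $Z$, this visit also occurs in the true system. Therefore

$$\mathbb P(T\le t_*)\ge(c-C\sqrt K-C\omega)\chi . \tag{4}$$

*Step 3: the dodge.* On $\{T\le t_*\}$,

$$y(T+h)=y(T)+h\dot y(T)+\int_T^{T+h}(T+h-t)(u^i-u^j)\,dt+G .$$

Given $\mathcal F_T$, the vector $G$ is centered Gaussian with covariance $\frac23h^3I$. Since $h^3\le8\chi r^2$, we have $\|G\|\le r/4$ with probability at least $1/2$.

In that case, either the pair collides or the integral has norm at least $r/4$. By Cauchy–Schwarz, the latter requires effort at least $cr^2/h^3\ge c/\chi$. Thus $\frac12\mathbb P(T\le t_*)\le\pi_{ij}+C\chi K$. Together with (4), this proves the lemma. ∎

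### C. Minimum Effort of the Swarm

**Theorem 1.** Suppose that Assumption 1 holds and $C_0r\le R\le\infty$. Consider an $R$-local policy that keeps all agents in $\Omega$ during $[t,t+3\tau]$. Let $\pi$ be the expected fraction of agents that collide during this interval. Then, in the original units,

$$\frac1{N\gamma^2}\,\mathbb E\int_t^{t+3\tau}\sum_i\|u^i\|^2+\frac\pi\chi\ \ge\ c . \tag{5}$$

Consequently, $J^*(R)\ge c\,\mathcal J(R)$ for all $2r\le R\le\infty$.

*Proof.* Use the normalized units, condition on $\mathcal F_t$, and shift $t$ to $0$. Denote the first term of (5) by $\epsilon^2$. We may assume $\epsilon\le1$. By (1), the joint path law $Q$ and the free product law $P$ satisfy $\mathrm{KL}(Q\|P)\le N\epsilon^2/2$.

*Step 1: groups.* Let $t_m=1+m\sigma$ for $0\le m<M=\lfloor1/\sigma\rfloor$, and put $\bar p^i_m=p^i(0)+(t_m+s)v^i(0)$. We have

$$\sum_i\mathbb E\|p^i(t_m+s)-\bar p^i_m\|^2\le CN .$$

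So at least $3N/4$ of the deterministic points $\bar p^i_m$ lie within distance $C$ of $\Omega$. They occupy at most $CL^d$ unit cubes.

For each $m$, split the agents in each such cube into groups of exactly $n=\lfloor\kappa\rho\rfloor$, discarding remainders. For a small absolute $\kappa$, at least $N/2$ agents are grouped. Taking $\eta$ small after fixing $\kappa$ ensures $n\ge2$, and then $Mn\sigma^d\asymp\kappa$.

Join $i$ and $j$ by an edge if, for some $m$, they share a group and have a near miss at $t_m$. Let $\nu$ be the size of a maximum matching in this graph.

*Step 2: many disjoint near misses.* Work first under $P$. For a pair sharing a group at $t_m$, the vector $(\hat p^i-\hat p^j,\ v^i-v^j)$ is Gaussian with covariance between $cI$ and $CI$. Its first component has bounded mean. Given that component, the second has norm at least $1$ with probability at least $c$, whatever its mean. A near miss thus has probability $\asymp\sigma^d$.

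Given $(\hat p^i-\hat p^j)(t_m)$, its value at a later $t_{m'}$ has covariance at least $c(t_{m'}-t_m)^2I$. Near misses at both times therefore have probability at most $C\sigma^d|m-m'|^{-d}$. If the pair shares a group $M_{ij}$ times, the second-moment inequality gives an edge with probability at least $cM_{ij}\sigma^d$. The expected number of edges is hence at least $c\kappa N$.

Given the path of $i$, its edges are independent, with probabilities at most $CM_{ij}\sigma^d$. These sum to at most $C\kappa$. The expected number of pairs of adjacent edges is thus at most $C\kappa^2N$. Deleting one edge from each such pair, and fixing $\kappa$ small, gives $\mathbb E_P\nu\ge c_1N$ for an absolute $c_1>0$.

Changing one path changes $\nu$ by at most $1$. The bounded-differences inequality [15] gives $\log\mathbb E_Pe^{-\theta(\nu-\mathbb E_P\nu)}\le N\theta^2/8$. The variational formula for entropy then yields

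$$\mathbb E_Q\nu\ge\mathbb E_P\nu-\sqrt{N\,\mathrm{KL}(Q\|P)/2}\ge(c_1-\epsilon)N .$$

Now work under $Q$. Scan the near misses within groups chronologically, breaking ties by index. Select a pair whenever neither member has been selected before. This gives a maximal matching, of size at least $\nu/2$, and selection at $t_m$ is $\mathcal F_{t_m}$-measurable. Summing Lemma 2 over the selected pairs gives

$$c\,(c_1-\epsilon)N\le N\epsilon^2+N\pi/\chi+\mathbf 1_{\{\chi<\chi_0\}}\,\mathbb EU, \tag{6}$$

where $U$ counts selected pairs contacted by a third agent during their interval $[t_m,t_m+2s]$. If $\chi\ge\chi_0$, this proves (5). Assume from now on that $\chi<\chi_0$.

*Step 3: contacts are rare.* Order the agents uniformly at random, independently of everything else. Let $\Delta_i$ be the total variation distance between the free law of path $i$ and its conditional law given the paths of its predecessors. For every order, the chain rule and Pinsker's inequality give $\sum_i\mathbb E\Delta_i\le N\epsilon$.

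Let $\bar\beta$ be the probability of a contact, averaged over agents and windows. Any given contact partner of $i$ precedes $i$ with probability $1/2$. Apply Lemma 1 with the predecessors as curves. Passing between the free and conditional laws changes each probability by at most $\Delta_i$. Thus

$$\bar\beta\le2\bigl(\epsilon+\delta+C_\delta(\epsilon+\pi)\bigr). \tag{7}$$

*Step 4: contacts cannot concentrate on near misses.* Let $E_i$ be the following event. For some $m$ and some $j\ne i$ in the group of $i$, we have $\|\hat p^i(t_m)-\hat p^j(t_m)\|\le\sigma$, and some $k\notin\{i,j\}$ contacts $j$ during $[t_m,t_m+2s]$. Then $U\le\sum_i\mathbf 1_{E_i}$.

On $E_i$, a given pair of witnesses $j,k$ precedes $i$ with probability $1/3$. Given its predecessors, replace path $i$ by a free path, at error $\Delta_i$. For a free path, each proximity condition has probability at most $C\sigma^d$. Summing over $i$,

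$$\mathbb EU\le3N\epsilon+Cn\sigma^d\sum_{j,m}Q\bigl(j\text{ has a contact in }[t_m,t_m+2s]\bigr).$$

Each of these intervals is covered by three windows, and each window is used at most $Cs/\sigma$ times. The double sum is therefore at most $CN\bar\beta/\sigma$. Since $n\sigma^{d-1}\le1$, we get $\mathbb EU\le CN(\epsilon+\bar\beta)$.

Insert this and (7) into (6), and fix $\delta$ small. The result is $\epsilon+\pi/\chi\ge c$, which implies (5).

For a safe policy $\pi=0$, and summing (5) over consecutive intervals gives $J\ge c\,\mathcal J(R)$. If $2r\le R<C_0r$, apply this with radius $C_0r$. ∎

**Remark 1.** The bound does not rely on demanding almost sure safety against Gaussian tails. By (5), it persists whenever $\pi$ is below a small constant times $\chi$. It also applies to any reconfiguration inside $\Omega$ lasting at least $3\tau$, whatever the terminal constraints.

## IV. Policies Attaining the Lower Bound

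In this section the units are $r=\gamma=1$. The auxiliary symbols of Sec. III are no longer in force.

### A. Log-Barrier Policy for a Short Sensing Radius

Let $g$ be smooth and nondecreasing, with $g(x)=x$ on $[0,1/2]$ and $g=1$ on $[1,\infty)$. With $F$ ranging over the faces of $\Omega$, put

$$\psi=-4\sum_{i<j}\log g(\|p^i-p^j\|-1)-4\sum_{i,F}\log g(\operatorname{dist}(p^i,F)),$$

$$u^i=-\frac{v^i}{2\theta}-\theta\nabla_{p^i}\psi,\qquad\theta=\phi^{-1/3}. \tag{8}$$

**Proposition 1.** Under Assumption 1, the policy (8) is safe and uses only observations within distance $2r$. From a suitable initial distribution, it has $J\le C\mathcal J(2r)$.

*Proof.* The nonnegative energy $\frac12\|v\|^2+\theta\psi$ has drift at most $dN/2$. By stopping at its level sets, it stays finite for all time, which gives safety. The density proportional to $\exp(-\|v\|^2/(2\theta)-\psi)$ solves the stationary Fokker–Planck equation of this nonexplosive diffusion, and is invariant. Start from it. Then

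$$\mathbb E\|u^i\|^2=\frac d{4\theta}+\theta^2\,\mathbb E\|\nabla_{p^i}\psi\|^2=\frac d{4\theta}+\theta^2\,\mathbb E\Delta_{p^i}\psi .$$

The integration by parts is valid because $e^{-\psi}$, extended by zero, is $C^2$ with compact support.

Each term of $\Delta_{p^i}\psi$ is at most $Cg^{-2}$ and is supported on a shell of width $1$. Given the other agents, the density of $p^i$ on that shell is at most $2L^{-d}g^4$, because the shells and forbidden regions fill less than half of $\Omega$. Hence $\mathbb E\Delta_{p^i}\psi\le C(\phi+1/L)\le C\phi$, and $J\le C\phi^{1/3}$. ∎

### B. Reversed Hierarchy for a Long Sensing Radius

Let $\Lambda=\log(1/\phi)$ and suppose $R\le R_*/\Lambda$, so that $\tau=\phi^{-1/3}R$. For a large absolute constant $C_1$, set

$$k=\left\lceil\frac{\Lambda}{\log(R_*/R)}\right\rceil,\qquad D_1=C_1k,\qquad D=D_1^2,\qquad h=\frac R{1000\sqrt\tau}.$$

In this subsection we also suppose $R\ge1000D$. Slot $n$ is the interval $[nh,(n+1)h]$. We have

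$$h^3\le\Lambda^{-3/2},\qquad\tau/h\le C/\phi,\qquad\phi R^d\le(R/R_*)^3,\qquad\phi R/h^4\asymp1/\tau . \tag{9}$$

The policy has three layers. We omit agent indices where possible.

#### 1) Shaping the Noise

From a Wiener process $B$ we build a process $dw=b\,dt+dB$, with $w=0$ for $t\le0$. Write $w_n=w(nh)$. On each block of $\lceil\tau/h\rceil$ slots, let $w$ be Brownian motion conditioned on three requirements:

- $\|w\|<2\sqrt\tau$ throughout the block;
- $\|w\|<\sqrt\tau$ at its end;
- $\|w(t)-w_n\|<1/h$ throughout each slot $n$.

From any start of norm below $\sqrt\tau$, the first two hold with probability at least $c$, by scaling. The third fails with probability at most $C(\tau/h)e^{-c/h^3}$, which tends to zero with $\phi$ by (9). So the event has probability $P_0\ge c$.

The conditioning is realized by the Doob drift $b$, the gradient of the logarithm of the conditional probability of the event. This drift is locally Lipschitz in the interior of each slot, so $w$ is a causal function of $B$. Its expected effort per block is $-2\log P_0\le C$ [11]. Its long-run cost is therefore at most $C/\tau$.

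#### 2) A Reference That Absorbs the Noise

Each agent keeps a reference point $q_n$ and a sign $\alpha_n\in\{\pm1\}$. Define

$$\zeta_n=\int_{(n-2)h}^{(n-1)h}(w-w_{n-2})\,dt+h(w_{n-1}-w_{n-2}),\qquad S_n=\zeta_n+hw_{n-1}.$$

Then $\|\zeta_n\|\le2$ and $\|S_n\|\le R/250$. Both are known at time $(n-1)h$.

Partition $\Omega'=[R,L-R]^d$ into congruent cubic cells of diameter between $R/200$ and $R/100$. A configuration in $\Omega'$ is *admissible* if no cell contains more than $k$ points. Initially, the reference points are uniform on admissible configurations, and the signs are independent and uniform.

At step $n$, an agent's *endpoints* are $q_n$ and $q_n+\alpha_nS_n$. The agent is *rejected* if one of its endpoints lies outside $\Omega'$, or in a cell containing endpoints of more than $k$ agents. Set

$$(q_{n+1},\alpha_{n+1})=\begin{cases}(q_n,\,-\alpha_n)&\text{if rejected},\\(q_n+\alpha_nS_n,\,\alpha_n)&\text{otherwise}.\end{cases} \tag{10}$$

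On slot $n$, the reference $q(t)$ is the cubic that starts at $q_n+\alpha_n\zeta_n$ with velocity $\alpha_nw_{n-1}$, and ends at $q_{n+1}$ with velocity $\alpha_{n+1}w_{n-1}$. It stays within $R/100$ of $q_n$. It is a straight line unless the agent is rejected, in which case $\|\ddot q\|\le CR/h^2$.

**Lemma 3.** For any fixed vectors $S_n^1,\dots,S_n^N$, the update (10) preserves admissibility and the uniform law on admissible configurations and signs.

*Proof.* A cell with endpoints of at most $k$ agents holds at most $k$ points afterwards. No point enters or leaves any other cell.

Consider the map that sends $(q,\alpha)$ to $(q+\alpha S,-\alpha)$ for accepted agents and fixes rejected agents. It preserves each unordered pair of endpoints, and hence the set of rejected agents. So it is an involution and piecewise a translation, and it preserves measure. Following it by a reversal of all signs gives (10). ∎

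#### 3) Safety Offsets

Two agents *conflict* in a slot if their references are within $5D$ at some time in it. By admissibility, an agent has at most $Ck$ conflicts per slot.

**Lemma 4.** There are $C^1$ offsets $\xi^i$, with $\|\xi^i\|\le2D$ and $\|\ddot\xi^i\|\le CD/h^2$, that keep the points $q^i+\xi^i$ at least $8$ apart. On slot $n$, the offset $\xi^i$ vanishes unless $i$ has a conflict in slot $n-1$, $n$, or $n+1$. It is computed from the references through slot $n+1$, by exchanges between conflicting agents.

*Proof.* A rational curve of bounded degree splits into boundedly many arcs that are monotone in each coordinate. For $x\le D$, each arc meets at most $CD/x$ cubes of an $x$-grid within a ball of radius $2D$. The $x$-neighborhood of the curve therefore meets a ball of radius $D$ in volume at most $Cx^{d-1}D$. For large $C_1$, it follows that $Ck$ such neighborhoods of radius at most $192D_1$ cannot cover that ball.

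In order of index, choose $\|z_n^i\|\le D$ so that $q^i+z_n^i$ and $q^j+z_n^j$ stay at least $D_1$ apart on slots $n-1$ and $n$, for every $j<i$ conflicting with $i$ there. Each conflict forbids the $D_1$-neighborhood of a cubic curve, so a choice exists. For $n=0$, use slot $0$ only.

On slot $n$, let $x=t/h-n$ and $\beta=3x^2-2x^3$, and put

$$\xi^i=(1-\beta)z_n^i+\beta z_{n+1}^i+\beta(1-\beta)y_n^i,\qquad\|y_n^i\|\le D .$$

We have $\|\xi^i-z_n^i\|\le3\beta D$ and $\|\xi^i-z_{n+1}^i\|\le3(1-\beta)D$. So conflicting agents are at least $D_1/2\ge8$ apart whenever $\min\{\beta,1-\beta\}\le D_1/(12D)$.

At all other times $\beta(1-\beta)\ge D_1/(24D)$. The values of $y_n^i$ that bring $i$ within $8$ of a given earlier agent then lie within $192D/D_1=192D_1$ of a rational curve of bounded degree. Hence the $y_n^i$ can also be chosen in order of index.

In both choices, take zero if the agent has no relevant conflict, and otherwise the lexicographically least allowed point. Agents that do not conflict remain at least $5D-4D\ge8$ apart. Finally, $\dot\xi^i=0$ at slot boundaries, so $\xi^i$ is $C^1$. ∎

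#### 4) Control Input

Each agent starts at rest at $q_0+z_0$. It recovers its own noise from its velocity and input. During slot $n$, it drives the first layer with $dB=\alpha_{n+2}\,dW$ and applies

$$u=\alpha_{n+2}\,b+\ddot q+\ddot\xi, \tag{11}$$

where the derivatives are taken within the slot.

### C. Safety and Optimality

**Theorem 2.** Under Assumption 1,

$$J^*(R)\le Ck^8\,\mathcal J(R)\qquad\text{for }2r\le R\le R_*/\Lambda .$$

In particular, for every $\varepsilon>0$,

$$c\,\mathcal J(R)\le J^*(R)\le\begin{cases}C_\varepsilon\,\mathcal J(R),&2r\le R\le r\phi^{-1/3+\varepsilon},\\[2pt] C\log^9(1/\phi)\,\mathcal J(R),&2r\le R\le\infty .\end{cases}$$

*Proof.* Let $2\le R\le R_*/\Lambda$, so that $k\le2\Lambda$. If $R<1000D$, then $R\le C\Lambda^2$. For small $\phi$ this forces $k\le4$, and hence $R\le C$, so Proposition 1 applies. Otherwise we use (11).

*Causality and locality.* At time $nh$, the step $S_{n+1}$ is known. The agents can then compute $\alpha_{n+2}$, the references on slot $n+1$, and the vectors $z_{n+1}$ and $y_n$. This determines the rule (11) for slot $n$.

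Each test involves agents that share an endpoint cell or conflict in slot $n$ or $n+1$. By the displacement bounds above and (12) below, such agents are less than $R$ apart at time $nh$. All computations therefore take place within connected components of the contact graph. Running the same protocol on a subset of the agents gives the paths required by Definition 1.

*Safety.* During slot $n$, we have $dv=\alpha_{n+2}\,dw+(\ddot q+\ddot\xi)\,dt$. Let $e_m$ be the position response to the first term on slot $m$. It vanishes before $mh$, and afterwards

$$\dot e_m(t)=\alpha_{m+2}\bigl(w(\min\{t,(m+1)h\})-w_m\bigr),\qquad\|\dot e_m\|\le1/h .$$

At time $nh$, the position and velocity of $e_{n-2}$ are $\alpha_n\zeta_n$ and $\alpha_n(w_{n-1}-w_{n-2})$. These are exactly the jumps of $q$ and $\dot q$. By induction, on slot $n$,

$$p=q+\xi+e_{n-1}+e_n,\qquad\|e_{n-1}+e_n\|\le3 . \tag{12}$$

By Lemma 4, the agents stay at least $2$ apart. They also stay within $R$ of $\Omega'$, and hence in $\Omega$.

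*Distribution of the references.* The signs multiplying $dW$ are predictable. By Lévy's characterization, the $B^i$ are independent Wiener processes, independent of $\mathcal F_0$. By Lemma 3, conditionally on all the $w^i$, the points and signs at step $n$ have the uniform admissible law.

Given the other points, $q_n^i$ is uniform on a set of volume at least $(L-2R)^d-NR^d\ge L^d/2$. Any $m$ reference points thus have joint density at most $(2/L^d)^m$.

*Rejections.* A rejected agent either has $q_n^i$ within $R$ of $\partial\Omega'$, or has $k$ other reference points within $R/10$. By (9) and the choice of $k$, the probability of rejection is at most

$$CR/L+(\phi R^d)^k\le CR\phi^2+\phi^3\le CR\phi^2 .$$

*Conflicts.* Fix the $w^i$ and the signs. Two accepted agents can conflict only if $q_n^i-q_n^j$ lies within $5D$ of a fixed segment of length at most $R$. This region has volume at most $CD^{d-1}R$. Each rejected agent has at most $Ck$ conflicts. The expected fraction of agents with a conflict in a given slot is thus at most

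$$C\phi RD^{d-1}+CkR\phi^2\le C\phi RD^2 .$$

*Effort.* Adding the three terms of (11), and using (9) and $\phi R^2\le1$, we obtain

$$J\le C\left(\frac1\tau+R\phi^2\,\frac{R^2}{h^4}+\phi RD^2\,\frac{D^2}{h^4}\right)\le\frac{CD^4}\tau\le Ck^8\mathcal J(R).$$

*Remaining cases.* For $R>R_*/\Lambda$, use the policy designed for radius $R_*/\Lambda$. This loses at most one more factor of $\Lambda$.

If $R\le r\phi^{-1/3+\varepsilon}$, there are two possibilities. Either $R\le R_*/\Lambda$ and $k\le\lceil1/\varepsilon\rceil$, or $e^{\varepsilon\Lambda}<\Lambda$ and $\Lambda$ is bounded in terms of $\varepsilon$. Both give the factor $C_\varepsilon$. The lower bound is Theorem 1. ∎

## V. Comparison with Tracking a Fixed Plan

Theorem 3 of [1] certifies safety by keeping each agent, with positive probability, within a margin $\Delta r$ of a noise-free target. Targets are separated by at least that margin. When the targets are fixed in advance, this form of certificate has a cost that no tracking law can remove.

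**Proposition 2.** Let $N\ge2$, and let the targets $p_d^i(t)\in\Omega$ be $\mathcal F_0$-measurable and pairwise at least $\Delta r>0$ apart. If $\mathbb P(\|p^i(t)-p_d^i(t)\|\le\Delta r)\ge1/2$ for all $i$ and $t$, then

$$J\ge c\,\gamma^{8/3}r^{-2/3}\phi^{2/(3d)} .$$

*Proof.* Packing gives $\Delta r\le Cr\phi^{-1/d}$. Let $T=C(\Delta r/\gamma)^{2/3}$ with $C$ large. From any state, a free agent lies in a prescribed ball of radius $\Delta r$ after time $T$ with probability at most $1/4$. By (1) and Pinsker's inequality, each agent spends expected effort at least $c\gamma^2$ on every interval of length $T$. ∎

The table lists the resulting orders of effort in units of $\gamma^{8/3}r^{-2/3}$.

| Policy class | $d=2$ | $d=3$ |
|---|---|---|
| Tracking a fixed plan (lower bound) | $\phi^{1/3}$ | $\phi^{2/9}$ |
| Optimal, $R=2r$, attained by (8) | $\phi^{1/3}$ | $\phi^{1/3}$ |
| Optimal, $2r\le R\le r\phi^{-1/3+\varepsilon}$ | $\phi^{1/3}r/R$ | $\phi^{1/3}r/R$ |
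| Optimal, $R_*\le R\le\infty$, up to logarithms | $\phi^{2/3}$ | $\phi^{2/3}$ |

**Remark 2.** CaRT also allows targets to be updated online. Proposition 2 does not cover updates that depend on the disturbance. Theorem 1 does, provided the updates use local information.

## VI. Conclusion

For dilute noisy double integrators, no distributed filter, learned policy, or local communication scheme can reduce the effort of safety below a constant times $\mathcal J(R)$. For safe confinement with local messages and a designed initial distribution, this order is attained up to constants for $R\le r\phi^{-1/3+\varepsilon}$, and up to logarithms everywhere. In that setting, the price of decentralization is $\max\{1,R_*/R\}$ up to logarithms.

The constants are not optimized and do not predict the numerical ratios in [1]. We have not determined whether the logarithmic factors can be removed, or whether the bound can be attained without messages when $R\gg r$.
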